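# The optimal regeneration rate of a Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence rates of Markov chains are commonly bounded through the tail of a regeneration time. We determine exactly how light this tail can be. For an ergodic chain on a standard Borel space, started in stationarity, the infimum of the geometric tail rates of all wide-sense regeneration times is the largest of three numbers. The first is a constant $\kappa$ which measures long stays in sets of small probability and the singularity of the transition laws. The second is the largest eigenvalue in $(\kappa,1)$. The third is the largest modulus above $\kappa$ of an eigenvalue with two independent eigenfunctions. Thus simple negative and complex eigenvalues do not delay regeneration at all. For two copies of the chain every eigenvalue counts, and the usual small set coupling approaches the optimum when multi-step minorisations are allowed. For reversible chains this coupling therefore identifies the exact rate of convergence in total variation. If the spectrum is also non-negative, one copy suffices.

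*Keywords:* Regeneration times; Geometric ergodicity; Rates of convergence; Small sets; Coupling; Controllability

## 1. Introduction

Roberts and Tweedie (1999) bounded the tail of the regeneration time associated with a small set, and turned this into a bound on the rate of convergence by running two copies of the chain. They were motivated by an apparent link between the exact rate of convergence and the tails of regeneration times. In this paper we determine what that link is.

Let $P$ be a Markov kernel on a standard Borel space $\mathsf X$, with invariant probability measure $\pi$, and write $\|\mu\|=\sup_A|\mu(A)|$. We assume throughout that the chain is *ergodic*, meaning that $\|P^n(x,\cdot)-\pi\|\to0$ for almost every $x$. This holds for aperiodic positive Harris chains (Meyn and Tweedie, 1993). Null sets always refer to $\pi$. The rate of convergence is

$$\rho=\operatorname*{ess\,sup}_x\ \limsup_n\|P^n(x,\cdot)-\pi\|^{1/n}. \tag{1}$$

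A *regeneration time* with measure $\varphi$ is a finite random time $T\ge1$, defined for almost every starting point $x$, such that given $T$ the process $(X_{T+n})_{n\ge0}$ is the chain started from $\varphi$. The measure $\varphi$ does not depend on $x$, and $a_n(x)=\mathsf P_x(T=n)$ is assumed measurable. This is regeneration in the wide sense (Thorisson, 2000), and it includes the strong random times of Jerison (2019).

The standard example is the splitting of Nummelin (1978) and Athreya and Ney (1978). It starts from a minorisation

$$P^k(x,\cdot)\ge\varepsilon\varphi(\cdot),\qquad x\in C. \tag{2}$$

On reaching $C$ we toss an $\varepsilon$-coin. After a success the state $k$ steps later is drawn from $\varphi$, and that time is $T$. After a failure it is drawn from the residual law, and we wait for $C$ again. Intermediate states are filled in from their conditional law.

Define

$$r(T)=\limsup_n\mathsf P_\pi(T>n)^{1/n},\qquad r_*=r_*(P)=\inf_T r(T), \tag{3}$$

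where the infimum is over all regeneration times and all $\varphi$, with $\inf\emptyset=1$. Thus $1/r(T)$ is the radius of convergence $\beta^*$ of $\mathsf E_\pi[\beta^T]$, which Roberts and Tweedie bound from below. We use the stationary start because it enters both their coupling and their shift-coupling inequalities.

Two obstacles to fast regeneration are long stays in rare sets and singular transitions. Let $s_n(x)$ be the mass of the part of $P^n(x,\cdot)$ singular to $\pi$, and put

$$\ell=\lim_{\delta\downarrow0}\ \sup_{\pi(B)\le\delta}\ \limsup_n\mathsf P_\pi(X_0,\dots,X_n\in B)^{1/n},\qquad s=\operatorname*{ess\,sup}_x\ \limsup_n s_n(x)^{1/n},\qquad \kappa=\ell\vee s. \tag{4}$$

We show in Section 2 that outside the disc $|z|\le\kappa$ the chain has well-defined isolated eigenvalues. For a finite irreducible chain, $\kappa=0$ and these are the non-zero eigenvalues of the matrix. Among these eigenvalues, let

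- $\theta_+$ be the largest one in $(0,1)$;
- $\theta_2$ be the largest modulus of one with geometric multiplicity at least two;
- $\theta_*$ be the largest modulus of one other than $1$.

Each is zero if there is no such eigenvalue. Our main result, Theorem 4.2, is

$$r_*=\max\{\kappa,\theta_+,\theta_2\}. \tag{5}$$

It requires neither reversibility nor monotonicity. For two independent copies all eigenvalues other than $1$ become multiple, and Theorem 5.2 gives

$$r_*(P\otimes P)=\max\{\kappa,\theta_*\}=\rho\vee\ell. \tag{6}$$

The same value is approached by the small set coupling built from (2), and it equals $\rho$ when the chain is reversible. These results say what can be attained. They do not give computable choices of $C$ and $k$.

Earlier work mostly bounds $\rho$ in terms of a given $T$. Rosenthal (1995) and Roberts and Tweedie (1999) do so with two copies. One copy is known to suffice for stochastically ordered chains regenerating at the bottom of the space (Lund and Tweedie, 1996; Roberts and Tweedie, 2000), and for reversible chains with non-negative spectrum (Baxendale, 2005; Jerison, 2019). Formula (5) explains both facts and supplies their converses. Baxendale (2005) also shows that one copy does not suffice in general.

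In the other direction, Qin and Hobert (2021) show that bounds computed from one-step drift and minorisation constants can be very far from $\rho$. Exact rates are attained by maximal couplings (Griffeath, 1975) and, for finite chains, by strong stationary times (Aldous and Diaconis, 1987). The former are not small set couplings, and the latter require $\varphi=\pi$.

For a given one-step minorisation, the relation between eigenvalues and the renewal equation is known; see Hervé and Ledoux (2024). Our lower bound in Section 3 extends that idea to all regeneration times. The main work is the matching construction in Section 4, where we treat the probabilities $a_n(x)$ as non-negative controls of a linear system. The two spectral conditions in (5) parallel the criterion of Evans and Murthy (1977) for controllability with one positive input. Here the state is a measure and must also stay non-negative. We achieve this by moving slowly along a curve of equilibria, a device used for heat equations by Coron and Trélat (2004) and, under positivity constraints, by Pighin and Zuazua (2018).

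## 2. Drift functions and eigenvalues

For $0<\lambda<1$, call a measurable $V:\mathsf X\to[1,\infty]$ a *$\lambda$-weight* if $\pi(V)<\infty$ and there are finite $b,L$ and an integer $m\ge1$ such that

$$PV\le\lambda V+b, \tag{7}$$

$$\big(P^m(x,\cdot)-L\pi\big)^+(V)\le\lambda^mV(x),\qquad x\in\mathsf X. \tag{8}$$

The set $\{V<\infty\}$ is then full and absorbing, and we restrict the chain to it. Write $K(x,\cdot)=P^m(x,\cdot)\wedge L\pi$ and $R=P^m-K$, so that $RV\le\lambda^mV$. We have

$$P^{jm}=R^j+\sum_{i=0}^{j-1}R^iKP^{m(j-1-i)}. \tag{9}$$

Each term in the sum is at most $L\pi$. Hence (8) remains true with $(jm,jL)$ in place of $(m,L)$.

Let $\hat P$ be the time reversal of $P$, defined by $\pi(dx)P(x,dy)=\pi(dy)\hat P(y,dx)$.

**Proposition 2.1.** *If $\kappa<\lambda<1$, then both $P$ and $\hat P$ have $\lambda$-weights.*

**Proof.** Fix $\lambda_0\in(\kappa,\lambda)$. For a set $B$, let $V_B(x)=\mathsf E_x[\lambda_0^{-\sigma}]$, where $\sigma=\inf\{n\ge0:X_n\notin B\}$. Since $\ell<\lambda_0$, there is $\delta_0>0$ with $\pi(V_B)<\infty$ whenever $\pi(B)\le\delta_0$.

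In fact there are $\delta>0$ and $A<\infty$ with $\pi(V_B)\le A$ whenever $\pi(B)\le\delta$. Otherwise we could choose sets of measure at most $2^{-j}\delta_0$ on which $\pi(V_B)\ge j$. As $V_B$ increases with $B$, their union would contradict the choice of $\delta_0$.

The mass of $(P^n(x,\cdot)-N\pi)^+$ decreases to $s_n(x)$ as $N\to\infty$, and $s<\lambda_0$. So we can choose finite $M,N_0,N_1,\dots$ and a set $B_0$ with $\pi(B_0)\le\delta/2$ such that

$$E_n(x,\cdot):=(P^n(x,\cdot)-N_n\pi)^+\quad\text{has mass at most }M\lambda_0^n,\qquad x\notin B_0,\ n\ge0 .$$

Put $b=2A/\delta$ and $B_{i+1}=B_0\cup\{PV_{B_i}>b\}$. By induction and Markov's inequality, the sets $B_i$ increase and have measure at most $\delta$. Let $B$ be their union, $C=B^c$ and $V=V_B$. Then $V_{B_i}\uparrow V$ and $\pi(V)\le A$. On $C$ we have $V=1$ and $PV\le b$, and on $B$ we have $PV=\lambda_0V$. This gives (7).

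Decomposing over the first and last visits to $C$ up to time $m$ gives

$$P^m=W_m+\sum_{i+n+j=m}F_iP^nG_j,$$

where

$$W_m(x,\cdot)=\mathsf P_x(X_m\in\cdot,\ \sigma>m),\qquad F_i(x,\cdot)=\mathsf P_x(X_i\in\cdot,\ \sigma=i),$$

$$G_j(y,\cdot)=\mathbb 1_C(y)\,\mathsf P_y(X_j\in\cdot,\ X_1,\dots,X_j\in B).$$

These kernels satisfy $W_mV\le\lambda_0^mV$, $F_i1\le\lambda_0^iV$, $G_jV\le b\lambda_0^{j-1}$ and $\pi G_j\le\pi$. The measure $F_i(x,\cdot)$ is carried by $C$, where $P^n\le N_n\pi+E_n$. With $L=\sum_{i+n+j=m}N_n$, the left side of (8) is therefore at most

$$\big[1+(m+1)^2Mb/\lambda_0\big]\lambda_0^mV(x).$$

This is at most $\lambda^mV(x)$ for large $m$.

The argument used only invariance of $\pi$, so it remains to check that the constant $\kappa$ of $\hat P$ is no larger than that of $P$. Reversal does not change $\ell$. The numbers $s_n(x)$ decrease in $n$, so (9) gives $\pi(s_n)=O(\lambda^n)$ for every $\lambda\in(\kappa,1)$. Now $\pi(s_n)$ is the mass of the part of $\pi(dx)P^n(x,dy)$ singular to $\pi\times\pi$, and this too is unchanged by reversal. By Borel–Cantelli, the constant $s$ of $\hat P$ is at most $\kappa$. □

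Let $V$ be a $\lambda$-weight with $\kappa<\lambda<1$. Let $L_V^\infty$ be the space of measurable complex functions on $\{V<\infty\}$ with finite norm $\|f\|_V=\sup|f|/V$. By (7), the powers of $P$ are uniformly bounded on this space.

We use the following case of Hennion (2007, Theorem III.1); see also Wu (2004). Suppose a bounded positive kernel $Q$, acting on bounded functions, has spectral radius one and satisfies $Q^m=K+R$. Suppose that $K\ge0$ has a bounded density with respect to a probability measure, and that $R\ge0$ has norm at most $\lambda^m<1$. Then the essential spectral radius of $Q$ is at most $\lambda$.

This applies to $Q(x,dy)=P(x,dy)V(y)/V(x)$, with the probability measure $V\pi/\pi(V)$. Hence in $|z|>\lambda$ the spectrum of $P$ on $L_V^\infty$ consists of isolated eigenvalues $\theta$, whose spectral projections $\Pi_\theta$ have finite rank. We set $\Pi_\theta=0$ at other points of this region.

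**Proposition 2.2.** *Let $|\theta|>\lambda$.*

(a) *If $\sup_N\|f_N\|_V<\infty$ and $f_N\to0$ almost everywhere, then $\|\Pi_\theta f_N\|_V\to0$.*

(b) *The geometric multiplicity of $\theta$ does not depend on the weight, and is the same for $P$ and $\hat P$.*

(c) *For both kernels, the only eigenvalue with $|\theta|\ge1$ is $1$, and $\Pi_1f=\pi(f)$.*

**Proof.** (a) By (9),

$$\|P^{jm}f_N\|_V\le jL\,\pi(|f_N|)+\lambda^{jm}\|f_N\|_V .$$

On the range of $\Pi_\theta$ the operator $P$ is invertible, with $\|P^{-n}\|^{1/n}\to1/|\theta|<1/\lambda$. Write $\Pi_\theta f_N=P^{-jm}\Pi_\theta P^{jm}f_N$, and let $N\to\infty$ and then $j\to\infty$.

(b) Part (a) has two consequences. The bounded functions are mapped onto the range of $\Pi_\theta$, and a member of this range which vanishes almost everywhere is zero. For bounded $f,g$, the function

$$\Gamma_{g,f}(z)=\sum_{n\ge0}z^{-n-1}\pi(gP^nf),\qquad |z|>1, \tag{10}$$

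has the meromorphic continuation $\pi(g(z-P)^{-1}f)$ to $|z|>\lambda$. The residue of $(z-\theta)^j\Gamma_{g,f}(z)$ at $\theta$ is $\pi(g(P-\theta)^j\Pi_\theta f)$. As a bilinear form in $(g,f)$, this has the same rank as $(P-\theta)^j\Pi_\theta$. The geometric multiplicity is the difference between the ranks for $j=0$ and $j=1$. It is therefore determined by (10), which does not involve $V$, and in which reversal only exchanges $f$ and $g$.

(c) Ergodicity gives $\pi(gP^nf)\to\pi(g)\pi(f)$. By Abel's theorem, the only pole of $\Gamma_{g,f}$ in $|z|\ge1$ is a simple pole at $1$, with residue $\pi(g)\pi(f)$. The claim follows from (a) and its two consequences. □

By the *eigenvalues of the chain* we mean these eigenvalues in $|z|>\kappa$, as $\lambda$ decreases to $\kappa$. There are none if $\kappa=1$. This completes the definition of $\theta_+$, $\theta_2$ and $\theta_*$.

## 3. Lower bounds on the tails of regeneration times

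The existence of a regeneration time is equivalent to a system of linear inequalities.

**Lemma 3.1.** *Let $a_n\ge0$, $n\ge1$, be measurable functions with $\sum_na_n=1$ almost everywhere. There is a regeneration time with measure $\varphi$ and $\mathsf P_x(T=n)=a_n(x)$ if and only if, for almost every $x$,*

$$\mu_n^x:=P^n(x,\cdot)-\sum_{j=1}^na_j(x)\,\varphi P^{n-j}\ \ge0,\qquad n\ge0. \tag{11}$$

*In that case $T$ can be taken to be a randomised stopping time, and $\varphi\le c\pi$ for some finite $c$.*

**Proof.** If $T$ exists then $\mu_n^x=\mathsf P_x(X_n\in\cdot,\ T>n)\ge0$. Conversely, (11) gives $a_n(x)\varphi\le\mu_{n-1}^xP$. If the chain has not been stopped before time $n$ and $X_n=y$, stop it with probability equal to the density of $a_n(x)\varphi$ with respect to $\mu_{n-1}^xP$ at $y$. By induction the unstopped part of the law at time $n$ is $\mu_n^x$, and the part stopped at time $n$ is $a_n(x)\varphi$. Finally, integrating (11) gives $\pi\ge\pi(a_n)\varphi$ for every $n$. □

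By Borel–Cantelli, $\limsup_n\mathsf P_x(T>n)^{1/n}\le r(T)$ for almost every $x$.

**Lemma 3.2.** *Let $T$ be a regeneration time, and let $V\ge1$ satisfy (7) and $\pi(V)<\infty$. If $f\in L_V^\infty$ and $Pf=\theta f$ with $|\theta|>\lambda\vee r(T)$, then*

$$f(x)=\varphi(f)\,\mathsf E_x[\theta^{-T}]\quad\text{for almost every }x. \tag{12}$$

**Proof.** Since $\mu_n^x\le\mu_{n-1}^xP$, we have

$$\mu_n^x(V)\le\lambda\mu_{n-1}^x(V)+b\,\mathsf P_x(T>n-1).$$

Hence $|\theta|^{-n}\mu_n^x(V)\to0$ almost everywhere. But (11) gives $\theta^{-n}\mu_n^x(f)=f(x)-\varphi(f)\sum_{j\le n}a_j(x)\theta^{-j}$. □

**Theorem 3.3.** *Every regeneration time satisfies $r(T)\ge\max\{\kappa,\theta_+,\theta_2\}$.*

**Proof.** We may assume $r(T)<1$. Since $\varphi\ll\pi$, (11) gives $s_n(x)\le\mathsf P_x(T>n)$, so $s\le r(T)$.

Next fix $1<\beta<1/r(T)$. As $\varphi\le c\pi$, we have $\int_B\mathsf E_x[\beta^T]\varphi(dx)\le\frac12$ for all $B$ of sufficiently small measure. For such a set, put $u_n(x)=\mathsf P_x(X_0,\dots,X_n\in B)$. Then

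$$u_n(x)\le\mathbb 1_B(x)\Big[\mathsf P_x(T>n)+\sum_{j=1}^na_j(x)\varphi(u_{n-j})\Big].$$

Integrating against $\varphi$ shows that $S_N=\sum_{n\le N}\beta^n\varphi(u_n)$ satisfies

$$S_N\le\sum_n\beta^n\mathsf P_\varphi(T>n)+\tfrac12S_N,$$

so $S_N$ is bounded. Integrating against $\pi$ now gives $\sum_n\beta^n\pi(u_n)<\infty$. Hence $\ell\le r(T)$.

Finally, let $\theta$ be an eigenvalue with $|\theta|>r(T)$, and take a $\lambda$-weight with $\kappa<\lambda<|\theta|$. A non-zero eigenfunction cannot vanish almost everywhere. So (12) shows that $f\mapsto\varphi(f)$ is injective on the eigenspace, which is therefore one-dimensional. Integrating (12) against $\varphi$ gives $\mathsf E_\varphi[\theta^{-T}]=1$. Since $T\ge1$, this rules out $0<\theta<1$. □

## 4. Construction of nearly optimal regeneration times

We first treat initial laws with a bounded density.

**Lemma 4.1.** *Let $\max\{\kappa,\theta_+,\theta_2\}<r<1$. There is a probability measure $\varphi$ with the following property. For each finite $L'$ there are $A<\infty$ and functions $w_n\in L^1(\pi)$, $n\ge1$, such that for every probability density $g\le L'$ the numbers $\alpha_n(g)=\pi(gw_n)$ are non-negative and satisfy*

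$$(g\pi)P^n\ge\sum_{j=1}^n\alpha_j(g)\,\varphi P^{n-j},\qquad 0\le1-\sum_{j=1}^n\alpha_j(g)\le Ar^n,\qquad n\ge0. \tag{13}$$

**Proof.** Densities evolve under the reversed kernel: $(g\pi)P=(\hat Pg)\pi$. Take a $\lambda$-weight $U$ for $\hat P$, with $\kappa<\lambda<r$. We work with real functions in $L_U^\infty$, and write $\|\cdot\|_U$ for the norm on functions and on operators.

Let $\Pi$ be the sum of the spectral projections of $\hat P$ for the finitely many eigenvalues with $|\theta|\ge r$. This is a real operator. Let $\mathcal F$ be its range and $d=\dim\mathcal F$. For some $r_0<r$,

$$\|\hat P^n(I-\Pi)\|_U=O(r_0^n).$$

By Proposition 2.2(b), $\hat P$ has no eigenvalue in $[r,1)$, and its eigenvalues on $\mathcal F$ are geometrically simple.

We shall take $\varphi=\psi\pi$ for a density $\psi$. A *path* from $g_0$ is a sequence

$$g_n=\hat Pg_{n-1}-a_n\psi,\qquad n\ge1, \tag{14}$$

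with real controls $a_n$. We need paths with $a_n\ge0$, $g_n\ge0$ and $\|g_n\|_U=O(r^n)$.

*Step 1: choice of $\psi$.* Put $J_t=(1-t)(\hat P-t)^{-1}$ for $r\le t<1$, and $J_1f=\pi(f)$. By Proposition 2.2(c), $J_t$ is norm continuous on $[r,1]$. Also $J_t1=1$ and $\pi(J_tf)=\pi(f)$.

Let $D=\{U\le N\}$ and $h=1-\mathbb 1_D$. We claim that, for large $N$,

$$J_t\mathbb 1_D\ge\tfrac12\quad\text{on }D,\qquad r\le t\le1.$$

We have $\|Nh\|_U\le1$, and $Nh\to0$ pointwise as $N\to\infty$. So $\epsilon_N=N\|\Pi h\|_U\to0$ by Proposition 2.2(a). Now

$$J_th=J_t\Pi h-(1-t)\sum_{n\ge0}t^{-n-1}\hat P^n(I-\Pi)h .$$

On $D$ every function satisfies $|f|\le N\|f\|_U$. Thus on $D$, with a constant $A_0$ independent of $N$, $n$ and $t$,

$$|J_t\Pi h|\le A_0\epsilon_N,\qquad |\hat P^n(I-\Pi)h|\le A_0r_0^n,\qquad -\hat P^n(I-\Pi)h\le\hat P^n\Pi h\le A_0\epsilon_N .$$

The last bound uses $\hat P^nh\ge0$. It follows that on $D$

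$$J_th\le A_0\epsilon_N+A_0\sum_{n\ge0}r^{-n-1}\min(\epsilon_N,r_0^n).$$

The right side tends to zero by dominated convergence. Since $J_t\mathbb 1_D=1-J_th$, the claim follows.

By Proposition 2.2(a) and finiteness of $d$, we may also take $N$ so large that $\Pi$ maps the functions vanishing off $D$ onto $\mathcal F$. Fix such an $N$.

Since its eigenvalues are geometrically simple, $\hat P$ has a cyclic vector in $\mathcal F$. Non-cyclic vectors form the zero set of a non-zero polynomial, so cyclic vectors are dense. Perturbing $\mathbb 1_D$ slightly on $D$ and normalising, we obtain a bounded probability density $\psi$, vanishing off $D$, such that

- $\Pi\psi,\hat P\Pi\psi,\dots,\hat P^{d-1}\Pi\psi$ form a basis of $\mathcal F$;
- $\eta_t:=J_t\psi\ge\frac14$ on $D$ for all $t\in[r,1]$.

Note that $\pi(\eta_t)=1$, that $\eta_1=1$, and that $\hat P\eta_t-(1-t)\psi=t\eta_t$. Thus $g_n=t^n\eta_t$ is a path with controls $(1-t)t^{n-1}$. We call it the *$t$-path*.

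*Step 2: correcting errors.* For any $v$ there are unique numbers $c_1(v),\dots,c_d(v)$, linear in $\Pi v$, with

$$\hat P^d\Pi v=\sum_{j=1}^dc_j(v)\hat P^{d-j}\Pi\psi.$$

Set $c_n(v)=0$ for $n>d$, and let $(v_n)$ be the path from $v_0=v$ with these controls. Then $\Pi v_d=0$, and so

$$|c_n(v)|\le A_1r_0^n\|v\|_U,\qquad\|v_n\|_U\le A_1r_0^n\|v\|_U \tag{15}$$

for a constant $A_1$. We call this path the *correction* of $v$. As (14) is linear, it may be added to any other path.

*Step 3: passing from $\eta_r$ to $1$.* Call $g$ *safe* if there are $c>0$ and a path from $g$ such that, for all $n$,

$$a_n\ge cr^n,\qquad \inf_Dg_n\ge cr^n,\qquad \|g_n\|_U\le r^n/c.$$

Positive multiples of safe functions are safe. By (15) the safe functions form an open set. We deduce the following rule.

> If a path from $g$ has $a_n>0$ and $\inf_Dg_n>0$ for all $n$, and $t^{-n}g_n$ converges to a safe function for some $t>0$, then $g$ is safe.

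Indeed, some $g_n$ is then safe, and the finitely many earlier steps affect only the constant $c$.

The $r$-path shows that $\eta_r$ is safe. Choose $A_2$ and $\rho_1<1$ with $\|\hat P^n-J_1\|_U\le A_2\rho_1^n$ for all $n\ge0$. Then choose $t_1\in(r\vee\rho_1,1)$ with $NA_2\|1-\eta_{t_1}\|_U<\frac14$.

Suppose that $t,t'\in[r,t_1]$ and

$$A_1\|\eta_{t'}-\eta_t\|_U<\min\{1/(4N),\,1-t_1\}.$$

Add the correction of $\eta_{t'}-\eta_t$ to the $t$-path. The result starts from $\eta_{t'}$. By (15) it has positive controls and positive infima on $D$, and it satisfies $t^{-n}g_n\to\eta_t$. So $\eta_{t'}$ is safe whenever $\eta_t$ is. By uniform continuity, finitely many such moves show that $\eta_{t_1}$ is safe.

Lastly consider

$$g_n=t_1^n\eta_{t_1}+\hat P^n(1-\eta_{t_1}).$$

This is a path from $1$ with the controls of the $t_1$-path. Since $\pi(1-\eta_{t_1})=0$, the second term has norm at most $A_2\rho_1^n\|1-\eta_{t_1}\|_U$. The choice of $t_1$ lets us apply the rule, so the constant function $1$ is safe.

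*Step 4: bounded densities.* Fix a path from $1$ and a constant $c$ as in the definition of safety. Choose $n_1$ with $NA_1A_2L'\rho_1^{n_1}\le c$.

Given a probability density $g\le L'$, use zero controls for $n_1$ steps. This leads to $\hat P^{n_1}g=1+v$, where $NA_1\|v\|_U\le c$. From there follow the fixed path plus the correction of $v$. Let $\alpha_n(g)$ be the controls of the whole path, and $g_n$ its terms.

By (15), $\alpha_n(g)\ge0$ and $g_n\ge0$ on $D$, and $\|g_n\|_U=O(r^n)$ uniformly in $g$. Off $D$ we have $\psi=0$, so $g_n=\hat Pg_{n-1}$ there. By induction $g_n\ge0$ everywhere. Since

$$g_n\pi=(g\pi)P^n-\sum_{j\le n}\alpha_j(g)\varphi P^{n-j}$$

and $\pi(U)<\infty$, we obtain (13).

Each $\alpha_n(g)$ is a constant plus a linear function of $\Pi g$, and $\pi(g)=1$. By Proposition 2.2(a) and the Radon–Nikodym theorem, it has the form $\pi(gw_n)$. □

**Theorem 4.2.** *For every ergodic chain on a standard Borel space,*

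$$r_*=\max\{\kappa,\theta_+,\theta_2\}.$$

*If $r_*<r<1$ and $V$ is a $\lambda$-weight with $\lambda<r$, there is a randomised stopping time $T$ which is a regeneration time and satisfies $\sup_x\mathsf E_x[\beta^T]/V(x)<\infty$ for every $1<\beta<1/r$, the supremum being over $\{V<\infty\}$.*

**Proof.** By Theorem 3.3 and Proposition 2.1, it is enough to construct such a $T$ when $\max\{\kappa,\theta_+,\theta_2\}<r<1$.

Let $c=1+2b/(1-\lambda)$, and replace $m$ by a multiple for which $c\lambda^m\le r^m$. Put $K'(x,\cdot)=K(x,\cdot)$ if $K(x,\mathsf X)\ge\frac12$, and $K'(x,\cdot)=0$ otherwise. Let $R'=P^m-K'$. In the second case $\frac12<R(x,\mathsf X)\le\lambda^mV(x)$, so that

$$P^mV(x)\le\lambda^mV(x)+b/(1-\lambda)\le c\lambda^mV(x).$$

Thus $R'V\le r^mV$ in both cases.

Write $K'(y,\cdot)=p(y)\,g_y\pi$, where $p(y)=K'(y,\mathsf X)$ and $g_y\le2L$ is a jointly measurable probability density. Apply Lemma 4.1 with $L'=2L$, set $\alpha_j=0$ for $j\le0$, and define

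$$a_n(x)=\sum_{i\ge0}\int (R')^i(x,dy)\,p(y)\,\alpha_{n-(i+1)m}(g_y).$$

These functions are measurable. They sum to $\sum_i(R')^i(1-R'1)=1$ on $\{V<\infty\}$. As in (9),

$$P^n\ge\sum_{i:\,(i+1)m\le n}(R')^iK'P^{n-(i+1)m}.$$

Applying (13) to each $g_y$ gives (11), so Lemma 3.1 provides $T$. For $1<\beta<1/r$, (13) bounds $\sum_j\alpha_j(g_y)\beta^j$ by a constant $A_\beta$. Hence

$$\mathsf E_x[\beta^T]\le A_\beta\,\beta^mV(x)\sum_{i\ge0}(\beta r)^{im}.$$

Since $\pi(V)<\infty$, this gives $r(T)\le r$. □

**Example 1** (*Finite chains*)**.** For an irreducible aperiodic matrix, $\kappa=0$ and $V\equiv1$ is a $\lambda$-weight for every $\lambda$. Thus $r_*=0$ exactly when there is no eigenvalue in $(0,1)$ and every non-zero eigenvalue is geometrically simple. This can happen with $\rho$ arbitrarily close to one. On the other hand, simple random walk on a cycle of odd length $N$ has double eigenvalues, and $r_*=\rho=\cos(\pi/N)$.

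**Example 2** (*Antithetic samplers*)**.** On $\mathbb R^q$, let $P(x,\cdot)=N(\gamma x,(1-\gamma^2)I)$ with $0<|\gamma|<1$. Here $\rho=|\gamma|$ and $s=0$. The operator $P$ is compact on $L^2(\pi)$, so the $L^2$ norm of $\mathbb 1_BP\mathbb 1_B$ tends to zero with $\pi(B)$, and $\ell=0$. By (10), the eigenvalues are the Hermite eigenvalues $\gamma^j$, with multiplicities $\binom{j+q-1}{j}$. Hence

$$r_*=\begin{cases}\gamma^2,& q=1\text{ and }\gamma<0,\\ |\gamma|,&\text{otherwise.}\end{cases}$$

For $q=1$ and $|\gamma|=\frac34$, Roberts and Tweedie (1999, Example 4) obtain $\beta^*\ge1.0038$ for their regeneration time, whatever the sign of $\gamma$. The supremum of $\beta^*$ over all regeneration times is $4/3$ for $\gamma=\frac34$, and $16/9$ for $\gamma=-\frac34$.

## 5. Applications to total variation convergence rates

We begin by expressing the rate of convergence in the same terms as (5).

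**Lemma 5.1.** *We have $\rho\vee\ell=\kappa\vee\theta_*$. If the chain is reversible, then $\ell\le\rho$.*

**Proof.** Since $s_n(x)\le\|P^n(x,\cdot)-\pi\|$, we have $\kappa\le\rho\vee\ell$. For bounded $f$ and almost every $x$, the series $\sum_nz^{-n-1}(P^nf(x)-\pi(f))$ converges in $|z|>\rho$. So if $\theta\ne1$ and $|\theta|>\rho\vee\kappa$, then $\Pi_\theta f=0$ almost everywhere, and therefore $\Pi_\theta=0$. Thus $\theta_*\le\rho\vee\ell$.

Conversely, let $\kappa\vee\theta_*<r_0<1$, and take a $\lambda$-weight with $\kappa<\lambda<r_0$. The spectral radius of $P-\Pi_1$ on $L_V^\infty$ is less than $r_0$, so

$$|P^n(x,\cdot)-\pi|(V)\le AV(x)r_0^n,\qquad n\ge0. \tag{16}$$

Hence $\rho\le r_0$, which proves the identity.

In the reversible case we use the argument of Roberts and Rosenthal (1997). Let $r>\rho$, so that $M(x)=\sup_nr^{-n}\|P^n(x,\cdot)-\pi\|$ is finite almost everywhere. Suppose that $f$ is real and bounded, has mean zero, and vanishes outside a set on which $M$ is bounded. Then $\pi(fP^{2n}f)=O(r^{2n})$, so the spectral measure of $f$ is carried by $[-r,r]$. Such functions are dense among the mean-zero functions in $L^2(\pi)$. It follows that $\mathbb 1_BP\mathbb 1_B$ has $L^2$ norm at most $\rho+\pi(B)$, and so $\ell\le\rho$. □

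The *small set coupling* associated with (2) is that of Rosenthal (1995) and Roberts and Tweedie (1999). Two copies run independently until both are in $C$, and a single $\varepsilon$-coin is tossed. After a success, both copies are placed at a common point drawn from $\varphi$, $k$ steps later, and that time is the coupling time $T$. After a failure, they move independently for $k$ steps according to their residual laws, and the procedure starts again.

Let $r_c$ be the infimum of $\limsup_n\mathsf P_{\pi\times\pi}(T>n)^{1/n}$ over all choices of $(C,k,\varepsilon,\varphi)$ in (2), again with $\inf\emptyset=1$.

**Theorem 5.2.** *For every ergodic chain on a standard Borel space,*

$$r_c=r_*(P\otimes P)=\rho\vee\ell .$$

*If the chain is reversible, the common value is $\rho$. Moreover, whenever $\rho\vee\ell<r<1$, some minorisation (2) gives a splitting time for one copy with $r(T)\le r$.*

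**Proof.** *Lower bounds.* Consider a small set coupling with rate $r<1$. The inequality $\|P^n(x,\cdot)-\pi\|\le\mathsf P_{\delta_x\times\pi}(T>n)$ gives $\rho\le r$. When the second copy starts from $\pi$, the time $T$ is a regeneration time for the first. So $\ell\le r$ by Theorem 3.3.

Now let $T$ be a regeneration time for $P\otimes P$, with rate $r<1$. Averaging over the second starting point again gives a regeneration time for $P$, so $\kappa\le r$. Suppose that $\theta\ne1$ is an eigenvalue with $|\theta|>r$. Let $f\ne0$ be an eigenfunction in $L_V^\infty$, for a $\lambda$-weight with $\kappa<\lambda<|\theta|$.

Apply Lemma 3.2 to the product chain, with drift function $V(x)+V(y)$. Both $f(x)$ and $f(y)$ are almost everywhere multiples of $\mathsf E_{x,y}[\theta^{-T}]$. This forces $f$ to be almost everywhere constant, and hence zero, a contradiction. So $\theta_*\le r$, and Lemma 5.1 gives $\rho\vee\ell\le r$.

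*Upper bounds.* Let $\rho\vee\ell<r_0<r<1$, and take $V$ as in (16). Put $h(x,y)=V(x)+V(y)$ and $C=\{V\le d\}$, where $d\ge2b/(r_0-\lambda)$ and $\pi(C)>0$. Outside $C\times C$ we have $(P\otimes P)h\le r_0h$. So the entry time $\sigma$ of $C\times C$ satisfies $\mathsf E_{x,y}[r^{-\sigma}]\le h(x,y)$.

We next find a minorisation on $C$ whose residual is small even when weighted by $V$. Let

$$\xi_n=\int\pi(dy)\,|P^n(y,\cdot)-\pi|,$$

so that $\xi_n(V)=O(r_0^n)$ by (16). If $0\le\nu\le c\pi$, then $\nu P^n\ge\nu(\mathsf X)\pi-c\,\xi_n$. For $x\in C$ and $k=jm$ we have

$$R^iK(x,\cdot)\le Ld\lambda^{im}\pi,\qquad \sum_{i<j}R^iK(x,\mathsf X)=1-R^j(x,\mathsf X)\ge1-d\lambda^k.$$

Substitution in (9) gives

$$P^k(x,\cdot)\ge\pi-\zeta_k,\qquad \zeta_k=d\lambda^k\pi+Ld\sum_{i<j}\lambda^{im}\xi_{m(j-1-i)} .$$

The measure $\zeta_k$ does not depend on $x\in C$, and $\zeta_k(V)=O(kr_0^k)$. For large $k$, therefore, (2) holds with $\varepsilon\varphi=(\pi-\zeta_k)^+$. By (16), the residual $N_x=P^k(x,\cdot)-\varepsilon\varphi$ satisfies

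$$\gamma_k:=\sup_{x\in C}N_x(V)\le\sup_{x\in C}P^kV(x)-\pi(V)+\zeta_k(V)=O(kr_0^k). \tag{17}$$

In the coupling, the expected value of $h$ after a trial from $(x,y)\in C\times C$, on the event of failure, is $N_x(V)+N_y(V)\le2\gamma_k$. Choose $k$ so large that $2\gamma_kr^{-k}\le\frac12$. Summing over the number of failed trials, as in Roberts and Tweedie (1999, Theorem 2.1), gives

$$\mathsf E_{x,y}[r^{-T}]\le h(x,y)\,r^{-k}\sum_{i\ge0}(2\gamma_kr^{-k})^i\le2r^{-k}h(x,y).$$

Hence $r_c\le r$. The same calculation, with $V$ in place of $h$, bounds the splitting time of one copy.

For $P\otimes P$, use the minorisation $\varepsilon^2\varphi\otimes\varphi$ on $C\times C$. Its residual is at most $N_x\otimes P^k(y,\cdot)+P^k(x,\cdot)\otimes N_y$. Since $h(x,y)\le2V(x)V(y)$, the integral of $h$ against this residual is at most $4\gamma_k[d+b/(1-\lambda)]$. The same calculation then gives $r_*(P\otimes P)\le r$.

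The reversible case follows from Lemma 5.1. □

Comparing (5) and (6), we see that one copy can regenerate at a rate below $\rho\vee\ell$ only if every eigenvalue of modulus $\theta_*$, other than $1$, is geometrically simple and not positive. This cannot happen in the two classical cases.

**Corollary 5.3.** *Let the chain be ergodic.*

(a) *If it is reversible and its $L^2(\pi)$ spectrum is non-negative, then $r_*=\rho$.*

(b) *If $\mathsf X\subseteq\mathbb R$ and $P$ maps bounded increasing functions to increasing functions, then $r_*=\rho\vee\ell$.*

*In both cases every regeneration time satisfies $\rho\le r(T)$, and the infimum in (3) may be restricted to splitting times from (2).*

**Proof.** By Theorems 4.2 and 5.2 and Lemma 5.1, it suffices to show that $\theta_*\le\kappa\vee\theta_+$.

(a) By the spectral theorem, $\Gamma_{g,f}$ is analytic off $[0,1]$. So all eigenvalues are positive.

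(b) Let $f,g$ be bounded and increasing. Then $\pi(gP^nf)\ge\pi(g)\pi(f)$, so the series for $\Gamma_{g,f}(z)-\pi(g)\pi(f)/(z-1)$ has non-negative coefficients. By Pringsheim's theorem it converges in $|z|>\kappa\vee\theta_+$. Hence $\pi(g\Pi_\theta f)=0$ for every $\theta\ne1$ in this region. By Proposition 2.2(a) and the monotone class theorem, this extends from indicators of half-lines to all bounded $f,g$. Thus $\Pi_\theta=0$. □

In case (a), the inequality $\rho\le r(T)$ is the rate statement of Baxendale (2005) and Jerison (2019), and the corollary shows that nothing is lost once $T$ is optimised. In case (b), it shows that $\rho\le1/\beta_{RT}$, where $\beta_{RT}$ is the one-copy bound of Roberts and Tweedie (1999). This holds wherever the small set lies in the order, and no bivariate drift condition is needed.

Without reversibility, the term $\ell$ cannot be dropped.

**Example 3** (*A forward recurrence time chain*)**.** On $\mathbb Z_+$, let $P(x,x-1)=1$ for $x\ge1$, and $P(0,y)=(1-q)q^y$, where $0<q<1$. Then $\pi=P(0,\cdot)$ and $P^n(x,\cdot)=\pi$ for $n>x$, so $\rho=0$. For $B=\{x\ge N\}$ we have $\mathsf P_\pi(X_0,\dots,X_n\in B)=q^{N+n}$, so $\ell\ge q$. The time $T=X_0+1$ is a regeneration time with $r(T)=q$. Hence $r_*=r_c=\ell=q$, although the chain is exactly stationary after finitely many steps from each starting point.
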